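# The oracle complexity of the gradient differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, lower semicontinuous, convex function on an infinite-dimensional Hilbert space. Let $x(t)$ solve $x'(t)\in-\partial f(x(t))$, with $x(0)$ within distance $R$ of a minimizer. We determine, up to absolute constant factors, the worst-case number of oracle calls needed to compute $x(T)$ with error $\varepsilon R$, for every $\varepsilon$ below an absolute constant. Randomized algorithms are judged by their root mean square error.

Suppose that $\partial f(x(0))$ contains a vector of norm at most $G$, where $GT\ge R$, and that the oracle makes proximal steps of size at most $\lambda$. Then the answer is $\sqrt{T/(\lambda\varepsilon)}+\varepsilon^{-1}\log(1+GT/R)$, with or without randomization.

Suppose instead that $\nabla f$ is $L$-Lipschitz, that $\kappa=LT\ge8$, and that the oracle returns values and gradients. Then the answer is $\sqrt{\kappa/\varepsilon}+\varepsilon^{-1}\log\kappa$ for deterministic algorithms and $\sqrt{\kappa/\varepsilon}+\kappa^{1/3}\varepsilon^{-2/3}$ for randomized ones. Thus the square-root acceleration known for objective values extends to the trajectory itself.

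**Key words.** Gradient flow, proximal point algorithm, acceleration, lower complexity bounds.

**AMS subject classifications:** primary 90C25, 90C60, 65Y20; secondary 47H20, 65L04.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $f:H\to\mathbb R\cup\{\infty\}$ is a proper, lower semicontinuous, convex function with a nonempty set $X^*$ of minimizers. We write $f^*$ for its minimum and $\partial f^0(x)$ for the shortest vector in $\partial f(x)$. Our subject is the cost of solving

$$x'(t)\in-\partial f(x(t)),\qquad x(0)=x_0\in\operatorname{dom}(\partial f).\tag{1.1}$$

We use the following standard facts [2, 3]. The solution is unique, Lipschitz in $t$, and nonexpansive in $x_0$. Its speed $\|\partial f^0(x(t))\|$ is nonincreasing, and $\frac d{dt}f(x(t))=-\|x'(t)\|^2$ almost everywhere. The Moreau envelope

$$f_\lambda(x)=\min_u\Big\{f(u)+\frac{\|u-x\|^2}{2\lambda}\Big\}$$

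has the same minimizers as $f$. The minimum defining it is attained at $J_\lambda x=(I+\lambda\partial f)^{-1}x$. The gradient $\nabla f_\lambda=(I-J_\lambda)/\lambda$ is $1/\lambda$-Lipschitz, and $\|\nabla f_\lambda(x)\|\le\|\partial f^0(x)\|$.

The proximal point algorithm $x_k=J_{h_k}x_{k-1}$ is the backward Euler scheme for (1.1). Güler [7] passed to the limit in his estimate [5] for this algorithm and obtained, for $x^*\in X^*$,

$$2t\,(f(x(t))-f^*)+\|x(t)-x^*\|^2+t^2\|\partial f^0(x(t))\|^2\le\|x_0-x^*\|^2.\tag{1.2}$$

Finer results on the decay of $f(x(t))$ are in [19]. So $N$ proximal steps of size $\lambda$ carry the same guarantee as the inclusion at time $N\lambda$.

Güler's accelerated algorithm [6], which builds on Nesterov's [14], attains in $N$ steps the bound on $f$ that (1.2) gives only at a time of order $N^2\lambda$. This led him to ask in [7] for a faster inclusion, and second-order equations such as those in [22] provide one answer. We ask whether (1.1) itself can be accelerated. Can $N$ steps locate the point $x(T)$ for $T$ of order $N^2\lambda$, and how accurately? Estimates of objective values do not decide this, because they do not say where in a sublevel set the trajectory lies.

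We consider two problems. In both, $d(x_0,X^*)\le R$.

- **The proximal problem.** It is known that $\|\partial f^0(x_0)\|\le G$, where $GT\ge R$. Given $y\in H$ and a real number $0<\mu\le\lambda$, the oracle returns $J_\mu y$ and $f(J_\mu y)$. We allow $\lambda=\infty$.
- **The smooth problem.** The gradient of $f$ is $L$-Lipschitz, where $\kappa=LT\ge8$. Given $y\in H$, the oracle returns $f(y)$ and $\nabla f(y)$.

An algorithm knows $x_0$ and the parameters. It makes at most $N$ adaptive calls at arbitrary points and outputs $\hat x$. We require $\|\hat x-x(T)\|\le\varepsilon R$ for every $f$ in the class. A randomized algorithm depends measurably on the answers and on a random seed, and must satisfy $\mathbb E\|\hat x-x(T)\|^2\le\varepsilon^2R^2$. The *complexity* is the least possible $N$.

Several bounds of this kind are known. For quadratic $f$, polynomial approximation of the exponential needs only $O(\sqrt{\kappa\log(1/\varepsilon)}+\log(1/\varepsilon))$ gradients [11, 17]. Runge–Kutta–Chebyshev methods exploit the same square root, with an analysis that rests on linear problems and their perturbations [4, 24]. For general convex $f$, backward Euler has order one, by the work of Baiocchi [1], Rulla [16], and Nochetto, Savaré and Verdi [15]. For Lipschitz vector fields with $\kappa$ and the dimension fixed, the optimal costs are $\varepsilon^{-1}$ for deterministic algorithms [12] and $\varepsilon^{-2/3}$ for randomized ones [10]. We know of no earlier determination of the joint dependence on $T$ and $\varepsilon$ for (1.1).

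This paper determines it. Let $H$ be infinite-dimensional and let $\varepsilon$ be below an absolute constant. Up to absolute constant factors, the complexities are

$$\sqrt{\frac T{\lambda\varepsilon}}+\frac1\varepsilon\log\Big(1+\frac{GT}R\Big)\qquad\text{(proximal, deterministic or randomized)},\tag{1.3}$$

$$\sqrt{\frac\kappa\varepsilon}+\frac{\log\kappa}\varepsilon\qquad\text{(smooth, deterministic)},\tag{1.4}$$

$$\sqrt{\frac\kappa\varepsilon}+\frac{\kappa^{1/3}}{\varepsilon^{2/3}}\qquad\text{(smooth, randomized)}.\tag{1.5}$$

Section 2 proves the upper bounds, which hold in every Hilbert space. Section 3 proves the lower bounds.

## 2 Convergence rate estimates

Solving each backward Euler step to high accuracy with an accelerated method would give the deterministic bounds with an extra logarithmic factor. We avoid that factor by allowing an error proportional to the *change* in velocity from one step to the next.

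Given $z,p\in H$ and $h>0$, call $v\in H$ *admissible for* $(z,p,h)$ if there are an affine function $\ell\le f$ with gradient $v$ and a point $y$ such that

$$f(y)-\ell(y)+\frac{\|y-(z-hv)\|^2}{2h}\le\frac h{120}\|v-p\|^2.\tag{2.1}$$

The left side is the error measure of the hybrid proximal extragradient method of Solodov and Svaiter [20]. Accelerated inner iterations for that method appear in [9].

**Lemma 2.1.** *An admissible vector can be found with at most $1+16\sqrt{h/\lambda}$ proximal calls of size at most $\lambda$. If $\nabla f$ is $L$-Lipschitz, it can be found with at most $1+16\sqrt{Lh}$ gradient calls.*

The proof is in the Appendix.

Fix $0<\tau\le T$ and $0<\varepsilon\le1/2$. Define $n$, $\eta$ and a geometric mesh by

$$n=\lceil\varepsilon^{-1}\log(1+T/\tau)\rceil,\qquad(1+\eta)^n=1+T/\tau,\qquad t_k=\tau\big((1+\eta)^k-1\big).$$

Then $t_n=T$ and $\varepsilon/2\le\eta\le e^\varepsilon-1\le1.3\,\varepsilon$. The steps are $h_k=t_k-t_{k-1}=\eta(t_{k-1}+\tau)$. Starting from $z_0=x_0$ and $v_0=0$, let

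$$v_k\text{ be admissible for }(z_{k-1},v_{k-1},h_k),\qquad z_k=z_{k-1}-h_kv_k.\tag{2.2}$$

Write $z(t)$ for the piecewise linear path with $z(t_k)=z_k$.

**Theorem 2.2.** *Suppose that $d(x_0,X^*)\le R$ and $\tau\|\partial f^0(x_0)\|\le R$. Then*

$$\max_{0\le t\le T}\|z(t)-x(t)\|\le3\varepsilon R.$$

*The scheme (2.2) can be carried out with at most*

$$\frac2\varepsilon\log\Big(1+\frac T\tau\Big)+80\sqrt{\frac T{\lambda\varepsilon}}\tag{2.3}$$

*proximal calls of size at most $\lambda$. If $\nabla f$ is $L$-Lipschitz, the same bound holds for gradient calls, with $\lambda=1/L$.*

*Proof.* We compare both paths with the exact proximal points $x_k=J_{h_k}x_{k-1}$. Put $\xi_0=\partial f^0(x_0)$ and $\xi_k=(x_{k-1}-x_k)/h_k\in\partial f(x_k)$. By monotonicity, $D_k=\langle\xi_{k-1}-\xi_k,\xi_k\rangle\ge0$. Moreover,

$$\nu_k:=\|\xi_{k-1}\|^2-\|\xi_k\|^2=\|\xi_k-\xi_{k-1}\|^2+2D_k.\tag{2.4}$$

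Both comparisons will be controlled by $Q=\sum_{k=1}^nh_k^2\nu_k$.

We bound $Q$ by the argument of [5]. Let $x^*$ be the minimizer nearest to $x_0$, and let $E_k=2t_k(f(x_k)-f^*)+\|x_k-x^*\|^2$. The subgradient inequalities at $x_k$ give

$$E_{k-1}-E_k\ge(2t_{k-1}h_k+h_k^2)\|\xi_k\|^2=(t_k^2-t_{k-1}^2)\|\xi_k\|^2.$$

Summation by parts yields $\sum t_{k-1}^2\nu_k\le\sum(t_k^2-t_{k-1}^2)\|\xi_k\|^2\le R^2$. Also $\tau^2\sum\nu_k\le R^2$. Hence

$$Q\le4\eta^2R^2.\tag{2.5}$$

Next let $X(t)$ be the piecewise linear path through the points $x_k$. Following [15], for almost every $t\in[t_{k-1},t_k]$ we apply the subgradient inequalities at $x(t)$ and $x_k$, then convexity, and then the subgradient inequality at $x_{k-1}$:

$$\begin{aligned}\frac12\frac d{dt}\|X-x\|^2&\le f(X(t))-f(x_k)-(t_k-t)\|\xi_k\|^2\\&\le(t_k-t)\Big(\frac{f(x_{k-1})-f(x_k)}{h_k}-\|\xi_k\|^2\Big)\le(t_k-t)D_k.\end{aligned}$$

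Therefore

$$\|X(t)-x(t)\|^2\le\sum h_k^2D_k\le Q/2\le2\eta^2R^2.\tag{2.6}$$

Now put $d_k=z_k-x_k$ and $r_k=v_k-\xi_k$, so that $d_{k-1}=d_k+h_kr_k$. Let $\ell_k$ and $y_k$ satisfy (2.1) at step $k$. Since $\ell_k\le f$ and $\xi_k\in\partial f(x_k)$, we have $\langle r_k,y_k-x_k\rangle\ge\ell_k(y_k)-f(y_k)$. Thus

$$\begin{aligned}\|d_k\|^2-\|d_{k-1}\|^2+h_k^2\|r_k\|^2&=-2h_k\langle r_k,d_k\rangle\\&\le2h_k(f(y_k)-\ell_k(y_k))+2\|y_k-z_k\|^2+\tfrac12h_k^2\|r_k\|^2.\end{aligned}$$

By (2.1), the first two terms on the right add up to at most $h_k^2\|v_k-v_{k-1}\|^2/30$. Using (2.4), we obtain

$$\|d_k\|^2-\|d_{k-1}\|^2+\tfrac12h_k^2\|r_k\|^2\le\tfrac1{10}h_k^2\big(\|r_k\|^2+\|r_{k-1}\|^2+\nu_k\big).$$

Sum these inequalities. As $h_{k+1}\le2h_k$, the left side absorbs all terms containing $r_1,r_2,\dots$. Since $r_0=-\xi_0$,

$$\|d_k\|^2\le\tfrac1{10}\big(h_1^2\|\xi_0\|^2+Q\big)\le\tfrac12\eta^2R^2.$$

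With (2.6), this gives $\|z(t)-x(t)\|\le(\sqrt2+1/\sqrt2)\eta R\le3\varepsilon R$.

Finally, $n\le2\varepsilon^{-1}\log(1+T/\tau)$, and summing a geometric series gives

$$\sum_{k=1}^n\sqrt{h_k}\le(1+\sqrt{1+\eta})\sqrt{(T+\tau)/\eta}\le5\sqrt{T/\varepsilon}.$$

Lemma 2.1 now implies (2.3). □

In the smooth problem, randomization removes the logarithm and improves the dependence on $\varepsilon$. We evaluate the gradient at a random time in each step, an idea of Stengle [21]; see also [18].

**Theorem 2.3.** *Let $\nabla f$ be $L$-Lipschitz, $d(x_0,X^*)\le R$, $\kappa=LT\ge1$ and $0<\varepsilon\le1/2$. A randomized algorithm computes $x(T)$ with root mean square error at most $7\varepsilon R$, using $O(\sqrt{\kappa/\varepsilon}+\kappa^{1/3}\varepsilon^{-2/3})$ gradient calls.*

*Proof.* Suppose first that $\kappa\varepsilon\le2$. Put $\tau=1/L$ and use the new mesh

$$n=\lceil50(1+\kappa)^{1/3}\varepsilon^{-2/3}\rceil,\qquad(1+n\eta)^3=1+\kappa,\qquad t_k+\tau=\tau(1+k\eta)^3.$$

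Then $\eta\le\varepsilon^{2/3}/50$ and $h_k=3\tau\eta\int_{k-1}^k(1+u\eta)^2du$. It follows that

$$h_k\le h_{k+1}\le2h_k,\qquad Lh_k\le\tfrac17,\qquad Lh_k^3\le64\eta^3(t_{k-1}+\tau)^2.\tag{2.7}$$

Choose independent times $u_k$, uniform in $[t_{k-1},t_k]$. Start with $u_0=0$, $z_0=x_0$, $g_0=\nabla f(x_0)$, and set

$$y_k=z_{k-1}-(u_k-t_{k-1})g_{k-1},\qquad g_k=\nabla f(y_k),\qquad z_k=z_{k-1}-h_kg_k.$$

Write $\xi(t)=\nabla f(x(t))$, $d_k=z_k-x(t_k)$ and $r_k=g_k-\xi(u_k)$. Then

$$d_k=d_{k-1}-h_kr_k-m_k,\qquad y_k-x(u_k)=d_{k-1}-(u_k-t_{k-1})r_{k-1}+e_k,$$

where

$$m_k=\int_{t_{k-1}}^{t_k}(\xi(u_k)-\xi(t))\,dt,\qquad e_k=\int_{t_{k-1}}^{u_k}(\xi(t)-\xi(u_{k-1}))\,dt.$$

The Baillon–Haddad inequality [2] states that $\|\nabla f(a)-\nabla f(b)\|^2\le L\langle\nabla f(a)-\nabla f(b),a-b\rangle$. Applied to $y_k$ and $x(u_k)$, it gives

$$-\langle r_k,d_{k-1}\rangle\le-\|r_k\|^2/L+\|r_k\|\big(h_k\|r_{k-1}\|+\|e_k\|\big).$$

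The vector $m_k$ has mean zero and is independent of $d_{k-1}$. Expanding $\|d_k\|^2$ and using Young's inequality, we find

$$\mathbb E\big[\|d_k\|^2-\|d_{k-1}\|^2\big]\le\mathbb E\Big[\Big(3h_k^2-\frac{h_k}L\Big)\|r_k\|^2+h_k^2\|r_{k-1}\|^2+Lh_k\|e_k\|^2+2\|m_k\|^2\Big].$$

By (2.7) and $r_0=0$, the terms containing the $r_k$ have a nonpositive sum.

The function $\xi$ is Lipschitz, and the same inequality gives $\|\xi'\|^2\le-\frac L2\frac d{dt}\|\xi\|^2$ almost everywhere. Put $\nu_k=\|\xi(t_{k-1})\|^2-\|\xi(t_k)\|^2$ and $\nu_0=0$. Cauchy–Schwarz over two adjacent mesh intervals gives

$$\|e_k\|^2,\ \|m_k\|^2\le Lh_k^3(\nu_{k-1}+\nu_k).$$

The derivative of $2t(f(x(t))-f^*)+\|x(t)-x^*\|^2$ is at most $-2t\|\xi\|^2$, so $\int_0^T2t\|\xi\|^2dt\le R^2$. Also $\tau\|\xi(0)\|\le R$. As in (2.5), we get $\sum(t_{k-1}+\tau)^2\nu_k\le4R^2$. Consequently,

$$\mathbb E\|d_n\|^2\le27\sum Lh_k^3\nu_k\le27\cdot64\cdot4\,\eta^3R^2\le\varepsilon^2R^2.$$

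Now suppose that $\kappa\varepsilon>2$. Run the above method up to time $T_1=1/(L\varepsilon)<T/2$. With $O(1/\varepsilon)$ calls it produces a point $z$ whose error $e=\|z-x(T_1)\|$ satisfies $\mathbb Ee^2\le\varepsilon^2R^2$. By (1.2),

$$d(z,X^*)\le R+e,\qquad T_1\|\nabla f(z)\|\le R+e/\varepsilon.$$

Continue from $z$ for time $T-T_1$ by (2.2), with $\tau=T_1$. That scheme does not use the value of $R$. By Theorem 2.2 and nonexpansiveness, the final error is at most $3\varepsilon R+4e$. The cost is $O(\varepsilon^{-1}\log(1+\kappa\varepsilon)+\sqrt{\kappa/\varepsilon})$, which is $O(\sqrt{\kappa/\varepsilon})$. □

## 3 Lower complexity estimates

In this section $H$ is infinite-dimensional. We define functions on finite-dimensional subspaces and extend them to be constant in the orthogonal directions. By rescaling space and time, the complexities depend only on $\varepsilon$ and on $GT/R$, $T/\lambda$ or $\kappa$. We may therefore take $x_0=0$ and $T=1$, and choose $R$ freely.

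The first construction consists of about $1/\varepsilon$ chains of affine functions of Nemirovski–Yudin type [13], each of length about $\sqrt{\varepsilon/\lambda}$. The chains share one coordinate, which acts as a clock. The trajectory passes through all of them, while a query can make progress on at most two. As in [8, 25], we smooth by a Moreau envelope, and as in [25], we choose the directions at random.

**Theorem 3.1.** *Let $\varepsilon\le2^{-10}$ and $\lambda\le\varepsilon T/2$. Every randomized algorithm for the proximal problem needs at least $2^{-12}\sqrt{T/(\lambda\varepsilon)}$ calls. The same holds for the smooth problem with $L=1/\lambda$.*

*Proof.* Take $R=T=1$. Let $m$ be the largest multiple of $4$ not exceeding $1/(256\varepsilon)$, and put $h=1/m$. Then $256\varepsilon\le h\le512\varepsilon$ and $\lambda\le h/512$. Let $K$ be the largest even integer with $K^2\le h/(8\lambda)$, so that $K^2\ge h/(32\lambda)$. Put

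$$\gamma=\frac{h^2}{4K},\qquad b=\sqrt{\frac\gamma{2\lambda}},\qquad l_j(s)=\tfrac12(1-s)^2-\tfrac12(s-jh)^2.$$

The function $l_j$ is affine with slope $jh-1$. Choose $M=mK/4$ orthonormal vectors $u_{j,i}\in\mathbb R^D$. On $\mathbb R\times\mathbb R^D$, define the *floors* and the *pieces*

$$\begin{aligned}&l_j(s)-K\gamma&&(0\le j\le m),\\&l_j(s)-i\gamma-b\langle u_{j,i},w\rangle&&(1\le j\le m/4,\ \ 0\le i<K).\end{aligned}$$

The pieces with a given $j$ form *chain* $j$. Let $F(s,w)$ be the maximum of all floors and pieces if $\|w\|\le2$, and $\infty$ otherwise. Since $l_{j\pm1}(s)-l_j(s)=\pm h(s-jh)-h^2/2$, for each chain $j$,

$$|s-jh|\ge\tfrac78h\quad\Longrightarrow\quad\text{some floor is at least }l_j(s)+h^2/8.\tag{3.1}$$

In particular, only floor $0$ is active at the origin, so $\|\partial F^0(0,0)\|=1$. Also $F(1,0)=-K\gamma$, which is the constant value of floor $m$. Thus $(1,0)$ is a minimizer, and $F$ belongs to the proximal class.

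*The trajectory.* It stays within distance $1$ of $(1,0)$, so $\|w(t)\|\le1$. Its velocity is therefore a convex combination of the negative gradients of the active affine functions. Hence $0\le s'\le1$, and each $w_{j,i}=\langle u_{j,i},w\rangle$ is nondecreasing from $0$. A piece is inactive when it lies below its floor, so $bw_{j,i}\le K\gamma$ at all times.

Every active floor or piece has $|s-jh|\le h$; for pieces this follows from (3.1). Thus $s'\ge3/4-s$, and $s(1)>5/16\ge1/4+h/4$. We claim that

$$b\,w_{j,i}(1)\ge(K-i)\gamma\qquad\text{for every piece }(j,i).\tag{3.2}$$

If this fails, then piece $(j,i)$ exceeds $l_j(s)-h^2/4$ throughout $0\le t\le1$. When $|s-jh|\le h/4$, we have $l_{j'}(s)\le l_j(s)-h^2/4$ for all $j'\ne j$. So only pieces of chain $j$ are active while $s$ crosses this interval. The crossing takes time at least $h/2$, during which $\sum_iw_{j,i}'=b$. It follows that $bh/2\le K^2\gamma/b$, that is, $h\le4\lambda K^2$. This contradicts the choice of $K$ and proves (3.2).

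In particular, the $mK/8$ coordinates with $i<K/2$ satisfy

$$w_{j,i}(1)^2\ge\frac{K^2\gamma^2}{4b^2}=\frac{\lambda Kh^2}8.\tag{3.3}$$

*The information in a query.* Let the orthonormal family $(u_{j,i})$ be uniformly random. Run an algorithm with $N\le mK/32$ calls against the following simulated oracle. Given a query $((\sigma,y),\mu)$, call chain $j$ *near* if

$$\sigma-\tfrac78h<jh<\sigma+\lambda+\tfrac78h.$$

At most two chains are near. In each of them, reveal the unrevealed vector $u_{j,i}$ with least $i$, if one remains. Then answer the query for the function $\tilde F\le F$ obtained by deleting all pieces that are still unrevealed.

Fix $\zeta>0$ so small that $\zeta':=b\zeta(2+\lambda b)<\gamma/4$ and $2\zeta\sqrt M\le h/256$. Call the run *good* if

$$|\langle y,u\rangle|\le\zeta\|y\|$$

whenever $y$ is the $\mathbb R^D$-component of a query or of the output, and $u$ is a vector not yet revealed when $y$ is chosen. Given the seed and the revealed vectors, each such $u$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the run fails to be good with probability at most $(N+1)M/(\zeta^2(D-M))$. We take $D$ so large that this is below $1/2$.

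We show that in a good run every answer is also correct for $F$. The proximal point $(s,w)$ of $\tilde F$ satisfies

$$\sigma\le s\le\sigma+\lambda,\qquad w=c\,(y+\mu bg),$$

where $0<c\le1$ and $g$ is in the convex hull of $0$ and the revealed vectors. Hence $c\|y\|\le2+\lambda b$. Let $(j,i)$ be a piece that is still unrevealed. Its value at $(s,w)$ is at most $l_j(s)-i\gamma+\zeta'$.

If chain $j$ is not near, this is below a floor, by (3.1). If it is near, then a piece $(j,i')$ with $i'<i$ has just been revealed. The value of that piece is at least

$$l_j(s)-i'\gamma-\zeta'-\lambda b^2>l_j(s)-i\gamma+\zeta',$$

because $\lambda b^2=\gamma/2$. In both cases the unrevealed piece is inactive, so $F(s,w)=\tilde F(s,w)$. Since $F\ge\tilde F$, the point $(s,w)$ is also the proximal point of $F$.

*The error.* At most $2N\le mK/16$ vectors are revealed. By (3.3), the projection of $w(1)$ onto the span of the others has squared norm at least

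$$\frac{mK}{16}\cdot\frac{\lambda Kh^2}8\ge\Big(\frac h{64}\Big)^2.$$

Consider a good run with output $(\hat s,\hat w)$. If $\|\hat w\|>2$, the error exceeds $1$. Otherwise the projection of $\hat w$ onto that span has norm at most $h/256$. So the error is at least $3h/256$ with probability greater than $1/2$.

For the smooth problem take $f=F_\lambda$, whose value and gradient are determined by one proximal call to $F$. By Lemma 5.1 in the Appendix, its trajectory is within $2\lambda\le h/256$ of that of $F$.

In both problems, then, the mean square error exceeds $\frac12(h/128)^2>\varepsilon^2$ for some choice of the vectors. A successful algorithm must have $N>mK/32\ge2^{-12}(\lambda\varepsilon)^{-1/2}$. □

The other terms in (1.3)–(1.5) come from small perturbations with disjoint supports, a classical device for differential equations [10, 12]. Convexity creates a difficulty. A perturbation must be placed where $f$ is curved, but curvature damps the displacement that the perturbation causes. We therefore use many transverse directions, each curved only during a short part of the motion.

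Let $W$ be a positive multiple of $4$ and $P$ a positive integer. Put $q=1/W$ and $\delta=q/(8P)$. Define $\rho$ by $\rho(0)=0$ and $\rho'(u)=\min\{\max\{u,0\},q\}$. For $(s,w)\in\mathbb R\times\mathbb R^W$, write $y_j=\sqrt W\,w_j$ and set

$$g_0(s,w)=\tfrac12(1-s)^2+\tfrac12\sum_{j=1}^W\big[\rho(jq-s+y_j)+\rho(jq-s-y_j)\big].$$

This function is convex and is minimized at $(1,0)$. Its gradient is $(W+1)$-Lipschitz and has norm $2$ at the origin.

Call the $W/4$ intervals $I_j=[(j-1)q,jq]$ contained in $[1/4,1/2]$ the *windows*. Divide the middle half of each window into $P$ intervals of length $4\delta$, and let $c_i$ run over all their midpoints. Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $c_i\in I_j$, put

$$\varphi_i(s,w)=\delta\,y_j\,\beta\Big(\frac{y_j}\delta\Big)\beta\Big(\frac{s-c_i}\delta\Big).$$

Finally, let $g_\omega=g_0-\alpha\sum_i\omega_i\varphi_i$, where $|\omega_i|\le1$. All implied constants below are absolute and independent of $\alpha$.

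**Lemma 3.2.** *Let $\alpha>0$ be below a suitable absolute constant. The trajectory of $g_\omega$ from the origin satisfies $0\le s<1$ and $1-s\le s'\le3(1-s)$. There are numbers $a_i\ge1/6$, independent of $\omega$, such that for every window $I_j$ and every $t\ge1$,*

$$w_j(t)=\alpha\sqrt W\,\delta^2\Big(\sum_{c_i\in I_j}a_i\omega_i+O(\alpha)\Big).\tag{3.4}$$

*Proof.* If $I_j$ is not a window, then $y_j\equiv0$ by symmetry. Consider the initial time interval on which $\max_j|y_j|\le4\alpha\delta\le\delta/2$. There we have

$$y_j'=W(b_j(s)-m_j),$$

where

$$b_j(s)=\alpha\delta\sum_{c_i\in I_j}\omega_i\,\beta\Big(\frac{s-c_i}\delta\Big),\qquad m_j=\tfrac12\big[\rho'(jq-s+y_j)-\rho'(jq-s-y_j)\big].$$

The function $b_j$ is supported in $I_j$, with $|b_j|\le\alpha\delta$ and $b_j'=O(\alpha)$. The number $m_j$ lies between $0$ and $y_j$. It equals $y_j1_{I_j}(s)$ unless $s$ is within $|y_j|$ of an endpoint of $I_j$.

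The clock satisfies

$$s'=1-s+\tfrac12\sum_j\big[\rho'(jq-s+y_j)+\rho'(jq-s-y_j)\big]+\sum_jb_j'(s)y_j.$$

For $0\le s\le1$ we have $\sum_j\rho'(jq-s)=1-s$. At most two of the brackets differ from $2\rho'(jq-s)$, each by $O(\alpha\delta)$. Hence

$$s'=2(1-s)+O(\alpha\delta),$$

and the error term vanishes for $s>3/5$. For small $\alpha$ this gives the stated bounds on $s$ and $s'$.

The time spent in a window is then at most $2q$. As $|y_j|'\le W|b_j(s)|$, we get $|y_j|\le2\alpha\delta$. By continuity, the initial time interval is therefore all of $[0,\infty)$.

Now use $s$ as the independent variable:

$$\frac{dy_j}{ds}=\frac{W\big(b_j(s)-y_j1_{I_j}(s)\big)}{2(1-s)}+e_j(s).$$

Replacing $s'$ by $2(1-s)$ contributes $O(W\alpha^2\delta^2)$ to $e_j$, on a set of length at most $2q$. Replacing $m_j$ by $y_j1_{I_j}$ contributes $O(W\alpha\delta)$, on a set of length at most $8\alpha\delta$. Thus $\int|e_j|\,ds=O(W\alpha^2\delta^2)$.

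The integrating factor

$$E_j(s)=\exp\Big(-\int_s^1\frac{W1_{I_j}(u)}{2(1-u)}\,du\Big)$$

lies in $[1/e,1]$. For $t\ge1$ we have $s(t)\ge1-1/e>3/5$, so all windows have been crossed. Variation of constants gives (3.4), with

$$a_i=\frac1\delta\int_{I_j}\frac{E_j(s)}{2(1-s)}\,\beta\Big(\frac{s-c_i}\delta\Big)ds\ge\frac1{2e}>\frac16.\qquad\square$$

To obtain the logarithm we run $S$ copies of this construction at different speeds. A cutoff prevents a query from examining two copies at once.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $S,P$ be positive integers, $W$ a positive multiple of $4$, and $R=3\sqrt S$. There is a family of convex functions satisfying*

$$d(0,X^*)\le R,\qquad\|\nabla f(0)\|\le24^{S-1}R,\qquad\operatorname{Lip}(\nabla f)\le2W\cdot24^{S-1},\tag{3.5}$$

*on which every algorithm for $x(1)$ with at most $SWP/8$ calls has worst-case error greater than*

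$$\frac{c_0R}{WP}\quad\text{if it is deterministic},\qquad\frac{c_0R}{WP^{3/2}}\quad\text{in root mean square if it is randomized}.$$

*The algorithm may use both oracles, with proximal steps of any size.*

*Proof.* Use variables $z^k=(s_k,w^k)$ for $1\le k\le S$. For $|\omega_{k,i}|\le1$, define

$$f^\omega=\sum_{k=1}^S24^{S-k}\Big[g_0(z^k)-\alpha\chi_k\sum_i\omega_{k,i}\varphi_i(z^k)\Big],\qquad\chi_k=\beta\Big(8\sum_{l<k}(1-s_l)^2\Big).$$

Call the functions $\chi_k\varphi_i(z^k)$ the *bumps*. There are $n_b=SWP/4$ bumps and $n_w=SW/4$ windows. On the support of a bump of copy $k$, we have $s_k\le1/2$ and $s_l>1/2$ for all $l<k$. The supports are therefore pairwise disjoint.

*Convexity.* On the support of a bump in window $j$ of copy $k$, the Hessian of $f^0$ is almost everywhere at least

$$24^{S-k}\Big(\sum_{l\le k}ds_l^2+(dy_j^k)^2\Big).$$

The bump depends only on these variables, and in them its Hessian has operator norm $O(1)$. For small $\alpha$, it follows that $\frac12\nabla^2f^0\le\nabla^2f^\omega\le\frac32\nabla^2f^0$ almost everywhere. So $f^\omega$ is convex and satisfies the last bound in (3.5). The other two bounds hold because no support contains the origin or the point where every $z^k=(1,0)$.

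*The trajectory.* Let $z^k(t)$ be the trajectory of Lemma 3.2 for the coefficients $\omega_{k,i}$, evaluated at time $24^{S-k}t$. If $s_k(t)\ge1/4$, then $24^{S-k}t\ge1/12$. In that case

$$\sum_{l<k}(1-s_l(t))^2\le\sum_{r\ge1}e^{-24^r/6}<\frac1{16}.$$

Thus $\chi_k$ is locally equal to $1$ whenever $z^k(t)$ meets the support of some $\varphi_i$. Hence $(z^k(t))_k$ is the trajectory of $f^\omega$. By (3.4), its window coordinates at time $1$ form the vector

$$A\,(Z(\omega)+e(\omega)),\qquad A=\alpha\sqrt W\delta^2,\qquad Z_{k,j}=\sum_{c_i\in I_j}a_i\omega_{k,i},\qquad\|e\|=O(\alpha\sqrt{n_w}).\tag{3.6}$$

*The information in a query.* Each answer depends on at most one coordinate of $\omega$, whose index is determined by the query. This is clear for values and gradients. For a proximal query, let $p$ be the proximal point for $f^0$. If $p$ is in no support, it is the proximal point for every $f^\omega$.

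Suppose that $p$ is in the support of a bump. Let $p'$ be the proximal point when all other coordinates of $\omega$ are set to zero. Then $p'$ lies in the same support, since otherwise it would satisfy the optimality condition for $f^0$ and equal $p$. So $p'$ is also the proximal point for $f^\omega$, as required.

It follows that an algorithm with at most $n_b/2$ calls leaves at least $n_b/2$ coordinates unread.

*Randomized algorithms.* Take independent uniform signs for $\omega$. Given the seed and the coordinates read, the other coordinates remain independent uniform signs. The conditional variances of the components of $Z$ therefore add up to at least $n_b/72$. By (3.6), for small $\alpha$ the root mean square error is at least

$$\frac{A\sqrt{n_b}}{10}=\frac{\alpha\sqrt S}{1280\,WP^{3/2}}.$$

*Deterministic algorithms.* Run the algorithm on $f^0$. Let $\omega$ be $1$ on the unread coordinates and $0$ elsewhere. The outputs for $f^0$ and $f^\omega$ coincide. For $f^0$, the window coordinates of the trajectory vanish. The components of $Z(\omega)$ add up to at least $n_b/12$, so $\|Z(\omega)\|\ge n_b/(12\sqrt{n_w})$. For small $\alpha$, the two endpoints are therefore at distance at least

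$$\frac{An_b}{20\sqrt{n_w}}=\frac{\alpha\sqrt S}{2560\,WP}.$$

One of the two errors is at least half of this. Fixing $\alpha$ completes the proof. □

**Theorem 3.4.** *There is an absolute constant $\varepsilon_0>0$ such that, for infinite-dimensional $H$ and $0<\varepsilon\le\varepsilon_0$, the following hold up to absolute constant factors.*

*(a) If $GT\ge R$ and $0<\lambda\le\infty$, both the deterministic and the randomized complexity of the proximal problem are given by (1.3).*

*(b) If $\kappa=LT\ge8$, the deterministic complexity of the smooth problem is given by (1.4), and its randomized complexity by (1.5).*

*Proof.* For the upper bounds, apply Theorem 2.2 with accuracy parameter $\varepsilon/3$ and with $\tau=R/G$ or $\tau=1/L$. Apply Theorem 2.3 with $\varepsilon/7$. For the lower bounds, let $\varepsilon_0=\min\{2^{-10},c_0/4\}$.

In (a), use Theorem 3.3 with $P=1$, with $S=1+\lfloor\log_{24}(GT/R)\rfloor$, and with $W$ the largest multiple of $4$ not exceeding $c_0/\varepsilon$. This gives the second term of (1.3). Theorem 3.1 gives the first term if $\lambda\le\varepsilon T/2$. Otherwise the first term is at most $\sqrt2/\varepsilon$, which the second term covers.

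For (1.4), use Theorem 3.3 with $W=4$, $P=\lfloor c_0/(4\varepsilon)\rfloor$ and $S=1+\lfloor\log_{24}(\kappa/8)\rfloor$. This gives the second term. The first is treated as in (a).

For (1.5), if $\kappa\varepsilon\ge2$ then the first term is the larger, and Theorem 3.1 applies. If $\kappa\varepsilon<2$, the first term is at most $2^{1/6}$ times the second. In that case take $S=1$, let $W$ be the largest multiple of $4$ not exceeding $\min\{\kappa/2,c_0/\varepsilon\}$, and put $P=\lfloor(c_0/(W\varepsilon))^{2/3}\rfloor\ge1$. Then $W$ is of order $\kappa$. Theorem 3.3 requires more than $WP/8$ calls, which is of order $\kappa^{1/3}\varepsilon^{-2/3}$. □

**Corollary 3.5.** *Let $H$ be infinite-dimensional and $0<\varepsilon\le\varepsilon_0$.*

*(a) For $N$ sufficiently large in terms of $\varepsilon$, the longest time for which the smooth problem can be solved with $N$ calls is of order $\varepsilon N^2/L$.*

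*(b) For the proximal problem with $\lambda=\infty$, the proximal point algorithm on a geometric mesh is optimal, up to a constant factor, among all randomized algorithms.*

*(c) No fixed number of proximal calls, of any sizes, computes $x(T)$ within $\varepsilon\,d(x_0,X^*)$ for all $f$ and all $x_0\in\operatorname{dom}(\partial f)$.*

*Proof.* For (a), the first terms of (1.4) and (1.5) dominate as $\kappa\to\infty$. For (b), exact proximal steps are admissible, so (2.3) matches (1.3). For (c), let $G\to\infty$ in (1.3). □

## 4 Discussion

At a fixed relative accuracy, $N$ oracle calls suffice to follow (1.1) for a time of order $N^2$. This is the time at which (1.2) gives the accelerated rate $O(1/N^2)$. In this sense the original inclusion already moves at the accelerated speed, if its cost is counted in oracle calls.

The resemblance between objective values and trajectories has limits. Estimate (1.2) involves the initial point only through its distance to a minimizer, whereas Corollary 3.5(c) shows that this distance does not control the cost of finding $x(T)$. Also, the factor $\sqrt{\log(1/\varepsilon)}$ that multiplies $\sqrt\kappa$ for quadratic functions becomes $\varepsilon^{-1/2}$ for general convex ones. Explicit Runge–Kutta and multistep methods are algorithms in our sense. None of them can improve on (1.4) uniformly over the smooth class, whatever its classical order.

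Our lower bounds use dimensions that grow with the parameters, and they place no bound on third derivatives. We have not determined the complexity in a fixed dimension or under a Lipschitz condition on the Hessian.

## 5 Appendix

*Proof of Lemma 2.1.* Suppose first that $\nabla f$ is $L$-Lipschitz. We use a standard form of Nesterov's method; see Tseng [23]. Put

$$\pi(u)=\frac{\|u-z\|^2}{2h},\qquad a_j=\frac j{2L},\qquad A_j=\sum_{i=1}^ja_i,\qquad y_0=u_0=z-hp.$$

Then $La_j^2\le A_j$. For $j\ge1$, let $s_j=(A_{j-1}y_{j-1}+a_ju_{j-1})/A_j$, and let $\ell_j$ be the tangent affine function of $f$ at $s_j$. Let $u_j$ minimize the explicit quadratic

$$\Psi_j(u)=\tfrac12\|u-u_0\|^2+\sum_{i=1}^ja_i(\ell_i+\pi)(u),$$

and put $y_j=(A_{j-1}y_{j-1}+a_ju_j)/A_j$. Each step uses one gradient.

We claim that $A_j(f+\pi)(y_j)\le\Psi_j(u_j)$. This holds for $j=0$. By induction and the strong convexity of $\Psi_{j-1}$,

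$$\begin{aligned}\Psi_j(u_j)&\ge A_{j-1}(\ell_j+\pi)(y_{j-1})+a_j(\ell_j+\pi)(u_j)+\tfrac12\|u_j-u_{j-1}\|^2\\&\ge A_j\Big[(\ell_j+\pi)(y_j)+\frac L2\|y_j-s_j\|^2\Big]\ge A_j(f+\pi)(y_j).\end{aligned}$$

Stop at $j=\lceil\sqrt{240Lh}\,\rceil$, so that $A_j\ge60h$. Put $y=y_j$ and $\ell=\sum a_i\ell_i/A_j$, and let $v$ be the gradient of $\ell$. The point $z^+=z-hv$ minimizes $\ell+\pi$, so the left side of (2.1) equals $(f+\pi)(y)-(\ell+\pi)(z^+)$. Since $\Psi_j(u_j)\le\Psi_j(z^+)$, this is at most

$$\frac{\|z^+-u_0\|^2}{2A_j}\le\frac h{120}\|v-p\|^2.$$

Now consider the proximal oracle. If $h\le\lambda$, take $y=J_hz$, $v=(z-y)/h$ and $\ell=f(y)+\langle v,\cdot-y\rangle$. The left side of (2.1) is then zero.

If $h>\lambda$, apply the first part to $f_\lambda$ and $(z,p,h-\lambda)$. Each gradient of $f_\lambda$ costs one proximal call. We obtain $v$, an affine function $\tilde\ell\le f_\lambda$ and a point $\tilde y$. Put $y=J_\lambda\tilde y$ and $\ell=\tilde\ell+\lambda\|v\|^2/2$. Since $f_\lambda(u+\lambda v)\le f(u)+\lambda\|v\|^2/2$, we have $\ell\le f$. Completing a square gives

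$$f_\lambda(\tilde y)-\tilde\ell(\tilde y)=f(y)-\ell(y)+\frac{\|y-\tilde y+\lambda v\|^2}{2\lambda}.$$

By Cauchy–Schwarz,

$$\frac{\|y-z+hv\|^2}h\le\frac{\|y-\tilde y+\lambda v\|^2}\lambda+\frac{\|\tilde y-z+(h-\lambda)v\|^2}{h-\lambda}.$$

Hence (2.1) for $f_\lambda$ with step $h-\lambda$ implies (2.1) for $f$ with step $h$. □

The last lemma is a first-order estimate of the kind found in [15, 16].

**Lemma 5.1.** *Let $\|\partial f^0(x_0)\|\le G$, and let $x_\lambda(t)$ be the trajectory of $f_\lambda$ from $x_0$. Then $\|x_\lambda(t)-x(t)\|\le2\lambda G$ for all $t\ge0$.*

*Proof.* Put $\xi=-x'$, $v=-x_\lambda'$ and $d=\|x-x_\lambda\|$. Then $v\in\partial f(x_\lambda-\lambda v)$ and $\|v\|\le G$. By monotonicity,

$$(d^2)'\le2\lambda\langle\xi-v,v\rangle\le\lambda(\|\xi\|^2-\|v\|^2).$$

Integrating and using the two energy identities, we get

$$d(t)^2\le\lambda\big[f(x_0)-f_\lambda(x_0)\big]+\lambda\big[f_\lambda(x_\lambda(t))-f(x(t))\big].$$

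The first bracket is at most $\lambda G^2/2$. Since $f\ge f_\lambda$ and $f_\lambda$ is convex, the second is at most $Gd(t)$. Thus $d^2\le\lambda^2G^2/2+\lambda Gd$, which implies $d\le2\lambda G$. □
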